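# Flipping the Sign: Smooth Geometric Representations of Weighted Graphs in Dimension Θ(Δ)

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many dimensions are needed to represent a weighted graph by points and a smooth function of their inner products. The main theorem of the GG-GAN paper uses $e^{x^\top y}-1$ and needs $O(\Delta^2\log n/\epsilon^2)$ dimensions for $n$ nodes, maximum degree $\Delta$, and error $\epsilon$. We prove that $30\Delta$ dimensions suffice with $e^{-x^\top y}$, for every $n$ and $\epsilon$, and that all weights of at least $\epsilon$ are then reproduced exactly. Up to the constant, no monotone function of the inner product does better. We also determine the trade-off with the size of the points: in a ball of radius $R\ge \mathrm{poly}(\Delta)\log(1/\epsilon)$, the optimal dimension is $\Theta(\Delta(1+\log n/\log R))$. Finally, we show that these bounds are impossible for $e^{x^\top y}-1$. For that function we improve the known bound to the optimal $\Theta(\min\{n,\Delta^2/\epsilon^2\})$ whenever $\epsilon$ is small and $\Delta/\epsilon\ge n^{\Omega(1)}$.

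## 1 Introduction

Many models of graphs assign a point $x_i\in\mathbb R^k$ to each node and read off the weight of a pair as $\kappa(x_i,x_j)$. The least $k$ that accommodates every sparse graph is a basic measure of the capacity of such a model.

Four properties are desirable in a representation theorem. (1) *Simplicity*: each node has one point, and $\kappa$ is a fixed, smooth, monotone function of the Euclidean inner product. (2) *Accuracy*: arbitrary weights are recovered to arbitrary precision. (3) *Low dimension*: $k$ depends only on the degree, and does so linearly. (4) *Short description*: each coordinate takes logarithmically many bits.

Theorem 1 of the GG-GAN paper (Anonymous) achieves (1) and (2). With $\kappa(x,y)=e^{x^\top y}-1$, it approximates every graph with weights in $[0,1]$ and maximum degree $\Delta$ to within $\epsilon$ in dimension $O(\Delta^2\log n/\epsilon^2)$.

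### 1.1 Representations of optimal dimension

We obtain all four properties by letting *small* inner products encode heavy edges. There are two contributions.

**I. We reduce the dimension to $30\Delta$** (Sections 2.1 and 3). This holds for $e^{-x^\top y}$ and for the reflected sigmoid. With another fixed smooth function the error is zero. At the cost of a larger constant, the points have polynomially bounded norms.

**II. We show how far the bounds can be pushed** (Section 2.2). The dimension and its trade-off with the norm are optimal up to constant factors. The change of similarity function is necessary: we prove a lower bound for $e^{x^\top y}-1$ that is nearly quadratic in $\Delta/\epsilon$, and an improved upper bound that matches it in a wide range.

### 1.2 Relation to earlier work

Maehara & Rödl (1990) represent an unweighted graph in $2\Delta$ dimensions so that adjacency means orthogonality, and Hall (2026) has announced that $\Delta+1$ suffice. Non-adjacent pairs may then have inner products of either sign, so the decoder is not monotone. The GG-GAN bound comes from a spectral factorization followed by a random projection, as does the $O(\Delta^2\log n)$ bound on sphericity of Frankl & Maehara (1988).

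Closest to our sign convention are Reiterman, Rödl & Šiňajová (1989; 1992). They studied threshold representations of unweighted graphs with sparse complements, and obtained dimensions independent of $n$. The best bound we recall from that work is $O(\Delta\log\Delta)$, although we have not been able to check it against the original. Our bound is linear and prescribes the value on every edge.

If each node may have *two* vectors, the polynomial method of Alon, Frankl & Rödl (1985) gives dimension $2\Delta+1$; see also Chanpuriya et al. (2020). Bangachev et al. (2026) study the trade-off between dimension and margin in that model. The two vectors can be merged if the bilinear form is allowed to be indefinite (Chanpuriya et al., 2023). We also use nonnegative polynomials with prescribed zeros. Our additional difficulty is that the matrix of inner products must be positive semidefinite.

Several other tools are borrowed. Treating keys as the edges of an acyclic graph comes from perfect hashing (Czech et al., 1992). We find our colorings by the counting method of Rosenfeld (2020). The partition in Lemma 5 is a standard use of the local lemma, as in frugal coloring (Hind et al., 1997). The nearly orthogonal vectors in Theorem 3 are those of Kautz & Singleton (1964) and DeVore (2007).

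**Notation.** Graphs are undirected and have node set $[n]=\{1,\dots,n\}$, with $n\ge2$. The edges of a weighted graph with adjacency matrix $A$ are the pairs $i\neq j$ with $A(i,j)>0$. The integer $\Delta\geq1$ bounds the size of every neighborhood $N(i)$. Dimensions are positive integers, norms are Euclidean, and $\log$ is the natural logarithm. Implied constants are absolute unless stated otherwise. Proofs are deferred to the appendix.

## 2 Possibilities and limits of geometric representation

Section 2.1 states the representation theorem, and Section 2.2 shows what cannot be improved.

### 2.1 Representing graphs in linear dimension

**Theorem 1.** Let $G$ be a weighted graph with adjacency matrix $A\in[0,1]^{n\times n}$ and maximum degree at most $\Delta$. For every $\epsilon\in(0,1)$ there are points $x_1,\dots,x_n\in\mathbb R^{30\Delta}$ such that
$$|A(i,j)-e^{-x_i^\top x_j}|\le\epsilon\qquad\text{for all } i\ne j,$$
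and the error is zero whenever $A(i,j)\ge\epsilon$. Moreover, there is an absolute constant $C\ge1$ such that, for every integer $r\ge1$, the same holds in dimension at most $Cr\Delta$ with
$$\|x_i\|^2\le(2\Delta n^{1/r})^C\log(1/\epsilon).$$

Take $r=1$ and assume, as we may, that $\Delta\le n$. Rounding each coordinate to $O(\log(n/\epsilon))$ bits then keeps the error $O(\epsilon)$, which gives property (4).

Theorem 1 follows from a statement that involves no similarity function.

**Theorem 2.** Let $G$ have maximum degree at most $\Delta$, let $L>0$, and assign a number $c_{ij}\in[-L,L]$ to each edge. There are points in $\mathbb R^{30\Delta}$ with
$$x_i^\top x_j=c_{ij}\ \text{ on edges},\qquad x_i^\top x_j\ge L\ \text{ for all other } i\ne j.$$
For every integer $r\ge1$, such points also exist in dimension at most $Cr\Delta$ with $\|x_i\|^2\le(2\Delta n^{1/r})^CL$.

Other decoders are therefore covered as well. Write $\sigma(t)=1/(1+e^{-t})$. The *sphericity* of a graph is the least dimension in which it is an intersection graph of equal balls.

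**Corollary 1.** For $G$ as in Theorem 1, each of the following can be achieved in $\mathbb R^{30\Delta}$.

(a) $A(i,j)=\psi(x_i^\top x_j)$ for all $i\ne j$. Here $\psi$ is the nonincreasing $C^\infty$ function equal to $e^{-t/(1-t)}$ for $t<1$ and to $0$ for $t\ge1$.

(b) $|A(i,j)-\sigma(-x_i^\top x_j)|\le\epsilon$ for all $i\ne j$.

(c) The points are unit vectors whose inner products are zero on edges and positive elsewhere. In particular, the complement of $G$ has sphericity at most $30\Delta$.

The minus sign in (b) matters. With the decoder $\sigma(x_i^\top x_j)$ used by GG-GAN and $\epsilon<1/2$, an independent set must receive vectors with pairwise negative inner products. There are at most $k+1$ such vectors in $\mathbb R^k$, so every graph needs $k\ge n/(\Delta+1)-1$.

### 2.2 Obstacles to further improvement

#### 2.2.1 The cost of the shifted exponential

Let $K(n,\Delta,\epsilon)$ be the least dimension in which every graph as in Theorem 1 has points with $|A(i,j)-(e^{x_i^\top x_j}-1)|\le\epsilon$ for all $i\neq j$.

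**Theorem 3.** Put $D=\Delta/\epsilon$ and $\Lambda=1+\log n/\log(2D)$. For every $\epsilon\in(0,1)$,
$$K(n,\Delta,\epsilon)=O\big(\min\{n,\ D^2\log n,\ D^2\Lambda^2\}\big).$$
If $n\ge2\Delta$ and $\epsilon\le1/40$, then
$$K(n,\Delta,\epsilon)=\Omega\big(\min\{n,\ D^2\Lambda\}\big).$$

The term $D^2\log n$ is the GG-GAN bound. The term $D^2\Lambda^2$ is of smaller order once $\log D\gg\sqrt{\log n}$. If $D\ge n^{\gamma}$ for a fixed $\gamma>0$, the upper and lower bounds meet at $\Theta_\gamma(\min\{n,D^2\})$. The lower bound also shows that the dependence on $n$ and $\epsilon$ cannot be removed while keeping this similarity function.

#### 2.2.2 Dimension and norm

**Theorem 4.** Let $n\ge2\Delta$.

(a) Let $\psi:\mathbb R\to\mathbb R$ be monotone and $\epsilon<1/2$. Approximating every unweighted graph of maximum degree at most $\Delta$ to within $\epsilon$ by $\psi(x_i^\top x_j)$ requires dimension $\Omega(\Delta)$.

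(b) Let $0<\epsilon\le1/4$ and $R\ge(2\Delta)^C\log(1/\epsilon)$. The least dimension in which every graph as in Theorem 1 is approximated to within $\epsilon$ by $e^{-x_i^\top x_j}$, with all $\|x_i\|\le R$, is
$$\Theta\Big(\Delta\Big(1+\frac{\log n}{\log R}\Big)\Big).$$

## 3 The construction

We first give each node a position and a linear functional that singles out its neighbors. We then merge the two into one point. The merging works because adjacent nodes are given orthogonal positions.

### 3.1 Exposing systems

A *pattern* consists of two disjoint sets $E$ and $F$ of pairs of nodes. Neighborhoods are taken in $E$ and have size at most $\Delta$. Points *realize* targets $c\in[-1,1]^E$ if $x_i^\top x_j=c_{ij}$ on $E$ and $x_i^\top x_j\ge1$ on $F$. The *full pattern* of a graph takes $E$ to be its edges and $F$ to be all other pairs.

**Definition 1.** An *exposing system* of dimension $m$ and size $P\ge1$ consists of vectors $g_i$, $z_i$, and $d_{ij}$ for $j\in N(i)$. They lie in $\mathbb R^m$, have norm at most $P$, and satisfy:

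- **(S1)** $g_i^\top g_j=0$ on $E$, and $g_i^\top g_j\ge0$ on $F$.
- **(S2)** $d_{ij}^\top g_l=\mathbf 1_{\{l=j\}}$ and $z_i^\top g_l=0$ for all $j,l\in N(i)$.
- **(S3)** If $\{i,l\}\in F$, then $z_i^\top g_l\ge1$, or $g_l=g_j$ for some $j\in N(i)$.

The system is *strict* if the first alternative in (S3) always holds.

**Lemma 1.** If a pattern has a strict exposing system of dimension $m$ and size $P$, then all targets can be realized in $\mathbb R^m$ with norms $O(\Delta P^4)$.

### 3.2 Two colorings that make every neighborhood a forest

One way to satisfy (S1) is to color the graph properly and give each color its own subspace. However, (S2) then forces the dimension of a subspace to be at least the largest number of neighbors of that color at any node. We avoid this cost by using two colorings at once.

Given $a,b:[n]\to[q]$, take two disjoint copies of $[q]$ and call their elements *cells*. Node $j$ has the cell $a(j)$ in the first copy and the cell $b(j)$ in the second. Let $H_i$ be the bipartite multigraph on the cells that has, for each $j\in N(i)$, an edge named $j$ joining the two cells of $j$. Parallel edges count as a cycle.

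**Lemma 2.** Let $q=5\Delta$ and $\ell=\lceil2\log_2(8q)\rceil$. Every graph of maximum degree at most $\Delta$ has proper colorings $a,b:[n]\to[q]$ such that each $H_i$ is a forest with no path of $\ell$ edges.

A cell may still contain many neighbors of $i$. Once $H_i$ is rooted, though, each cell is responsible for at most one of them, namely the edge to its parent. A quadratic polynomial can handle one neighbor, so three coordinates per cell suffice.

**Lemma 3.** The full pattern of a graph of maximum degree at most $\Delta$ has a strict exposing system of dimension $30\Delta$. It also has an exposing system, not necessarily strict, of dimension $30\Delta$ and size $\exp(O(\log^2(2\Delta)))$.

Lemmas 1 and 3 already give the bound $30\Delta$.

### 3.3 Keeping the points short

Two more steps control the norms. The first makes a system strict, and is the only step in which the norm bound acquires a dependence on $n$.

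**Lemma 4.** If a pattern has an exposing system of dimension $m$ and size $P$, then for every integer $r\ge1$ it has a strict one of dimension $(r+2)m$ and size $(2\Delta Pn^{1/r})^{O(1)}$.

The second lets us apply Lemma 3 only to graphs of logarithmic degree, for which its size bound is polynomial in $\Delta$.

**Lemma 5.** There are integers $M$ and $\beta=O(\log(2\Delta))$, with $M\beta=O(\Delta)$, such that every graph of maximum degree at most $\Delta$ has a partition into $M$ possibly empty blocks with the following properties.

(a) Every node has at most $\beta$ neighbors in each block.

(b) The full pattern, restricted to pairs in different blocks, has an exposing system of dimension $M(2\beta+1)$ and size $(2\Delta)^{O(1)}$.

## 4 Conclusions

Weighted graphs of maximum degree $\Delta$ need $\Theta(\Delta)$ dimensions under the best smooth monotone decoder of Euclidean inner products. Weights and differentiability thus cost only a constant factor over the bound of Maehara and Rödl. These results concern capacity, and do not show that training finds the representations.

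We have not optimized the constant $30$. For $e^{x^\top y}-1$, a gap of at most $O(\log(\Delta/\epsilon))$ remains when $\Delta/\epsilon=n^{o(1)}$. By inequality (3) in the appendix, closing it amounts to the open problem of finding the least dimension of $n$ nearly orthogonal vectors.

## References

N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, 18, 2009.

N. Alon, P. Frankl, and V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. In *FOCS*, 1985.

Anonymous. GG-GAN: A geometric graph generative adversarial network. Manuscript under double-blind review.

K. Bangachev, G. Bresler, J. Kogan, and Y. Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.

S. Chanpuriya, C. Musco, K. Sotiropoulos, and C. E. Tsourakakis. Node embeddings and exact low-rank representations of complex networks. In *NeurIPS*, 2020.

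S. Chanpuriya, R. A. Rossi, A. Rao, T. Mai, N. Lipka, Z. Song, and C. Musco. Exact representation of sparse networks with symmetric nonnegative embeddings. In *NeurIPS*, 2023.

Z. J. Czech, G. Havas, and B. S. Majewski. An optimal algorithm for generating minimal perfect hash functions. *Information Processing Letters*, 43, 1992.

R. A. DeVore. Deterministic constructions of compressed sensing matrices. *Journal of Complexity*, 23, 2007.

P. Frankl and H. Maehara. The Johnson–Lindenstrauss lemma and the sphericity of some graphs. *Journal of Combinatorial Theory, Series B*, 44, 1988.

H. T. Hall. The Delta Theorem: a dimension bound for faithful orthogonal graph representations. Preprint, 2026.

H. Hind, M. Molloy, and B. Reed. Colouring a graph frugally. *Combinatorica*, 17, 1997.

W. Kautz and R. Singleton. Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory*, 10, 1964.

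H. Maehara and V. Rödl. On the dimension to represent a graph by a unit distance graph. *Graphs and Combinatorics*, 6, 1990.

J. Reiterman, V. Rödl, and E. Šiňajová. Embeddings of graphs in Euclidean spaces. *Discrete & Computational Geometry*, 4, 1989.

J. Reiterman, V. Rödl, and E. Šiňajová. On embedding of graphs into Euclidean spaces of small dimension. *Journal of Combinatorial Theory, Series B*, 56, 1992.

M. Rosenfeld. Another approach to non-repetitive colorings of graphs of bounded degree. *Electronic Journal of Combinatorics*, 27, 2020.

## A Deferred proofs

### A.1 Proof of Theorem 1

Apply Theorem 2 with $L=\log(1/\epsilon)$ and $c_{ij}=\min\{-\log A(i,j),\,L\}$ on edges. If $A(i,j)\ge\epsilon$, then $e^{-x_i^\top x_j}=A(i,j)$. Otherwise both numbers lie in $[0,\epsilon]$. ∎

### A.2 Proof of Theorem 2

By scaling, assume $L=1$. The first assertion follows from Lemmas 3 and 1.

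For the second, put $\rho=n^{1/r}$ and take the partition of Lemma 5. Apply Lemma 4 and then Lemma 1 to the pairs in different blocks. This gives points $x_i'$ that satisfy the required conditions on those pairs. They have dimension $(r+2)M(2\beta+1)$ and norm at most some $R_1=(2\Delta\rho)^{O(1)}$. Put $L'=1+R_1^2$.

Each block induces a graph of maximum degree at most $\beta$. By Lemma 3, its full pattern has an exposing system of dimension $30\beta$ and size
$$\exp(O(\log^2(2\beta)))\le\exp(O(\beta))=(2\Delta)^{O(1)}.$$
Use Lemmas 4 and 1 to realize the targets $(c_{ij}-x_i'^\top x_j')/L'\in[-1,1]$ in this block, and multiply the resulting points by $\sqrt{L'}$. Call them $x_i''$, and place different blocks in mutually orthogonal subspaces.

Let $x_i$ be the concatenation of $x_i'$ and $x_i''$. Inner products between blocks are those of the $x_i'$. Within a block, edges receive $c_{ij}$ and other pairs receive at least $L'-R_1^2=1$. The dimension is $(r+2)M(32\beta+1)=O(r\Delta)$, and all norms are $(2\Delta\rho)^{O(1)}$. ∎

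### A.3 Proof of Corollary 1

All three parts use Theorem 2.

(a) The function $\psi$ maps $[0,1)$ bijectively onto $(0,1]$. Take $L=1$ and $c_{ij}=\psi^{-1}(A(i,j))$.

(b) Choose $L>0$ with $\sigma(-L)\le\epsilon$. Choose $c_{ij}$ so that $\sigma(-c_{ij})$ is the point of $[\sigma(-L),\sigma(L)]$ nearest to $A(i,j)$.

(c) Add an isolated node, and take $c=0$ and $L=1$. Every original point has positive inner product with the new one, so it is nonzero and can be normalized. Edges then have length $\sqrt2$, and all other pairs are strictly closer. Equal balls of diameter slightly below $\sqrt2$ represent the complement. A small perturbation makes their centers distinct. ∎

### A.4 Proof of Lemma 1

Put $\tau=2+2\Delta P^2$ and $Y=2\Delta P+\tau P$. For $\gamma\in[-2,2]^E$, define
$$y_i(\gamma)=\sum_{j\in N(i)}\gamma_{ij}d_{ij}+\tau z_i,\qquad x_i(\gamma)=Yg_i+\frac{y_i(\gamma)}{2Y}.$$
Then $\|y_i\|\le Y$. By (S2), $y_i^\top g_j=\gamma_{ij}$ on $E$. By strictness, $y_i^\top g_j\ge\tau-2\Delta P^2=2$ on $F$. Expanding gives
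$$x_i^\top x_j=Y^2g_i^\top g_j+\frac{y_i^\top g_j+y_j^\top g_i}{2}+\theta_{ij}(\gamma),\qquad \theta_{ij}(\gamma)=\frac{y_i^\top y_j}{4Y^2}\in\Big[-\frac14,\frac14\Big].$$
By (S1), this is at least $7/4$ on $F$ and equals $\gamma_{ij}+\theta_{ij}(\gamma)$ on $E$.

The continuous map $\gamma\mapsto(c_{ij}-\theta_{ij}(\gamma))_{\{i,j\}\in E}$ sends $[-2,2]^E$ into itself. By Brouwer's theorem it has a fixed point, and the corresponding points realize $c$. Finally, $\|x_i\|\le YP+1/2=O(\Delta P^4)$. ∎

### A.5 Proof of Lemma 2

For $U\subseteq[n]$, call a pair $a,b:U\to[q]$ *valid* if both colorings are proper on $G[U]$ and, for every $i\in[n]$, the edges of $H_i$ named by $N(i)\cap U$ contain no cycle and no path of $\ell$ edges. Restrictions of valid pairs are valid. Let $Z(U)$ count the valid pairs, so that $Z(\emptyset)=1$, and put $\alpha=2q\Delta=10\Delta^2$.

We prove by induction on $|U|$ that
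$$Z(U)\ge\alpha\,Z(U\setminus\{w\})\qquad\text{for every }w\in U.$$
This implies $Z([n])>0$, as required.

Write $Z'=Z(U\setminus\{w\})$. Repeated use of the induction hypothesis gives
$$Z(U\setminus S)\le\alpha^{1-|S|}Z'\qquad\text{whenever }w\in S\subseteq U.\tag{1}$$
Each valid pair on $U\setminus\{w\}$ has at least $(q-\Delta)^2=8\alpha/5$ extensions to $w$ that keep both colorings proper. If such an extension is invalid, then some $H_i$ with $i\in N(w)$ contains a forbidden cycle or path through the edge $w$. Let $S\subseteq U$ be the set of names of its edges. The extension is determined by its colors on $S$ and its restriction to $U\setminus S$, which is valid.

*Cycles of length $2h$, with $h\ge1$.* There are at most $\Delta$ choices for $i$. List the other edges in order, starting from the cell $a(w)$; there are at most $\Delta^{2h-1}$ such lists. The colors on $S$ are determined by the $2h$ cells of the cycle, which gives at most $q^{2h}$ choices. By (1), cycles account for at most
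$$\sum_{h\ge1}(q\Delta)^{2h}\alpha^{1-2h}Z'=\alpha Z'\sum_{h\ge1}4^{-h}=\frac{\alpha Z'}3$$
extensions.

*Paths of $\ell$ edges.* There are at most $\Delta$ choices for $i$, $\ell$ for the position of $w$, and $\Delta^{\ell-1}$ for the other edges. There are two choices for the side of the first cell, and at most $q^{\ell+1}$ for the cells. We have $\ell\le2^{\ell/2}$ because $\ell\ge4$, and $2^{\ell/2}\ge8q$ by definition. Paths therefore account for at most
$$2\ell q\,(q\Delta)^\ell\alpha^{1-\ell}Z'=2\ell q\,2^{-\ell}\alpha Z'\le\frac{\alpha Z'}4$$
extensions.

Hence $Z(U)\ge(\frac85-\frac13-\frac14)\alpha Z'=\frac{61}{60}\alpha Z'$, which completes the induction. ∎

### A.6 Proof of Lemma 3

Take the colorings of Lemma 2. Give each node an integer label $t_j\in[T]$ in one of two ways:

(i) $T=n$ and $t_j=j$;

(ii) $T=q^2$ and $t_j=(a(j)-1)q+b(j)$.

In both cases, nodes with equal labels have the same two cells. Since $H_i$ has no parallel edges, the neighbors of any node $i$ have distinct labels.

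Allocate three coordinates to each cell, for a total of $6q=30\Delta$. Let $g_j$ equal $(1,t_j,t_j^2)$ in each of the two cells of $j$, and zero elsewhere. These vectors have nonnegative entries, and adjacent nodes share no cell. Thus (S1) holds.

Identify a vector $z\in\mathbb R^{6q}$ with the coefficients of a family of polynomials $f_\xi$ of degree at most two, one for each cell $\xi$. Then
$$z^\top g_l=f_{a(l)}(t_l)+f_{b(l)}(t_l).\tag{2}$$

*The vectors $d_{ij}$.* Delete the edge $j$ from the forest $H_i$ and consider the component containing $a(j)$. It does not contain $b(j)$. Assign the constant $1$ to its cells in the first copy, the constant $-1$ to its cells in the second copy, and $0$ to all other cells. By (2), the resulting vector has value $1$ on $g_j$ and value $0$ on $g_l$ for every other $l\in N(i)$.

*The vectors $z_i$.* Root each component of $H_i$, including isolated cells, and give each root the constant polynomial $1$. Proceed away from the roots. If the cell $\xi$ is joined to its parent $\pi$ by the edge $j$, set
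$$h=f_\pi(t_j),\qquad f_\xi(t)=-h+(h+1)(t-t_j)^2.$$
We claim that $f_\xi(t)\ge1$ for every integer $t\ne t_j$. Either $\pi$ is a root, or its own parent edge has a label different from $t_j$. By induction, $h\ge1$ in both cases. The claim follows because $(t-t_j)^2\ge1$.

Let $z_i$ be this family of polynomials. Every $j\in N(i)$ joins some cell $\xi$ to its parent $\pi$, so $z_i^\top g_j=f_\xi(t_j)+f_\pi(t_j)=0$. This completes (S2).

Now let $\{i,l\}\in F$. If $t_l$ differs from the labels of all neighbors of $i$, then both terms in (2) are at least $1$. Otherwise $t_l=t_j$ for some $j\in N(i)$, and then $g_l=g_j$. Thus (S3) holds. With labels (i) the second case cannot occur, so the system is strict.

*Size.* On $[T]$ we have $|f_\xi|\le(h+1)T^2\le2hT^2$. By induction, a polynomial at depth $s$ is bounded on $[T]$ by $(2T^2)^s$. Its coefficients are at most $2(h+1)T^2\le2(2T^2)^s$ in absolute value. All depths are below $\ell$, so every vector in the system has norm at most $2\sqrt{6q}\,(2T^2)^\ell$. With labels (ii), this is $\exp(O(\log^2(2\Delta)))$. ∎

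### A.7 Proof of Lemma 4

Put $\rho=n^{1/r}$. Take a maximal set of points at pairwise distance at least $1$ in the ball of radius $\rho$ in $\mathbb R^r$. The unit balls around them cover that ball, so there are at least $\rho^r=n$ points. Assign distinct ones $s_i$ to the nodes.

We use the standard lifting to a paraboloid. In $\mathbb R^{r+2}$, let
$$p(s)=(1,s,\|s\|^2),\qquad p^*(s)=(\|s\|^2,-2s,1),\qquad e_0=(1,0,\dots,0).$$
Then $e_0^\top p(s)=1$ and $p^*(s)^\top p(s')=\|s-s'\|^2$. Also, with $u=\|s\|\|s'\|$, we have $p(s)^\top p(s')\ge1-u+u^2>0$.

Put $\tau=1+4\Delta P^2\rho^2$ and define
$$g_i'=g_i\otimes p(s_i),\qquad d_{ij}'=d_{ij}\otimes e_0,\qquad z_i'=\tau\,z_i\otimes e_0+\sum_{j\in N(i)}d_{ij}\otimes p^*(s_j).$$
Condition (S1) and the identities for $d_{ij}$ are inherited. Moreover,
$$z_i'^\top g_l'=\tau\,z_i^\top g_l+\sum_{j\in N(i)}(d_{ij}^\top g_l)\,\|s_j-s_l\|^2.$$
This vanishes for $l\in N(i)$, which gives (S2).

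Let $\{i,l\}\in F$. If $z_i^\top g_l\ge1$, the expression is at least $\tau-4\Delta P^2\rho^2=1$. Otherwise $g_l=g_j$ for some $j\in N(i)$. The expression then equals $\|s_j-s_l\|^2$, which is at least $1$ because $l\neq j$. Hence the new system is strict. The size bound follows from $\|p(s_i)\|,\|p^*(s_i)\|\le3\rho^2$. ∎

### A.8 Proof of Lemma 5

Put $\lambda=\log_2(2\Delta)\in[1,\Delta]$ and
$$M=\lceil\Delta/\lambda\rceil,\qquad\beta=\lceil10\lambda\rceil,\qquad Q=(2\Delta)^6,\qquad\eta=\big((2\Delta)^9MQ\,5^\beta\big)^{-2}.$$
Then $M\beta=O(\Delta)$ and $1/\eta=(2\Delta)^{O(1)}$. Each node $j$ independently chooses a uniform block and a uniform label $t_j$ in the grid $\{1/Q,2/Q,\dots,1\}$. For a node $i$, a block $B$, and a grid point $t$, let
$$\Pi_i(B,t)=\prod_{j\in N(i)\cap B,\ t_j\ne t}|t-t_j|.$$
Call $i$ *bad* if one of the following holds:

1. some block contains more than $\beta$ neighbors of $i$;
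2. two neighbors of $i$ have the same label;
3. $\Pi_i(B,t)<\eta$ for some $B$ and $t$.

The first event has probability at most
$$M\binom\Delta\beta M^{-\beta}\le M(e/10)^\beta\le(2\Delta)^{-9}.$$
The second has probability at most $\Delta^2/(2Q)=(2\Delta)^{-4}/8$.

For the third, condition on a choice of blocks for which the first event fails. Then $\Pi_i(B,t)^{-1/2}$ is a product of at most $\beta$ independent factors, where a factor is $1$ if $t_j=t$. Each factor has expectation at most
$$\frac1Q+\frac2Q\sum_{u=1}^Q(u/Q)^{-1/2}\le5.$$
By Markov's inequality and a union bound, the third event has conditional probability at most $MQ\,5^\beta\sqrt\eta=(2\Delta)^{-9}$.

Thus $i$ is bad with probability at most $p=(2\Delta)^{-4}$. This event depends only on the choices in $N(i)$, so it is mutually independent of all but at most $d=\Delta(\Delta-1)$ of the other such events. The Lovász local lemma states that all the events can be avoided if $ep(d+1)\le1$, which holds here. Fix a choice with no bad node. Part (a) follows.

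For (b), allocate $2\beta+1$ coordinates to each block. Let $g_j$ equal $(1,t_j,\dots,t_j^{2\beta})$ in the coordinates of its own block, and zero elsewhere. Condition (S1) holds, since only pairs in different blocks are constrained. As before, identify vectors with families of polynomials, now one for each block.

For a neighbor $j$ of $i$ in a block $B\not\ni i$, let $d_{ij}$ be the polynomial
$$\prod_{l\in N(i)\cap B,\ l\ne j}\frac{t-t_l}{t_j-t_l}$$
in block $B$, and zero elsewhere. Let $z_i$ be
$$\eta^{-2}\prod_{j\in N(i)\cap B}(t-t_j)^2$$
in each block $B\not\ni i$, and zero in the block of $i$. Condition (S2) is immediate.

Let $l\in B\not\ni i$. If $t_l=t_j$ for some $j\in N(i)\cap B$, then $g_l=g_j$. Otherwise $z_i^\top g_l=\eta^{-2}\Pi_i(B,t_l)^2\ge1$. This is (S3).

Finally, the absolute values of the coefficients of a monic polynomial of degree $s$ with roots in $[0,1]$ sum to at most $2^s$. The denominator of $d_{ij}$ has absolute value $\Pi_i(B,t_j)\ge\eta$. Hence
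$$\|g_j\|\le\sqrt{2\beta+1},\qquad\|d_{ij}\|\le2^\beta/\eta,\qquad\|z_i\|\le M4^\beta/\eta^2,$$
and all three are $(2\Delta)^{O(1)}$. ∎

### A.9 Proof of Theorem 3

Let $\mu(N,\delta)$ be the least dimension containing $N$ unit vectors with pairwise inner products in $[-\delta,\delta]$. We first show that
$$\mu\big(\lceil n/8\rceil,\,8/D\big)\ \le\ K(n,\Delta,\epsilon)\ \le\ \mu\big(n,\,1/(12D)\big),\tag{3}$$
where the left inequality assumes $n\ge2\Delta$ and $\epsilon\le1/40$.

*Right inequality.* As in the GG-GAN proof, start from the matrix $W$ with zero diagonal and $W(i,j)=\log(1+A(i,j))$ for $i\neq j$. Its rows have $\ell_1$ norm at most $\Delta\log2$. The series
$$B=\sqrt\Delta\sum_{m\ge0}\binom{1/2}{m}(W/\Delta)^m$$
therefore converges to a symmetric matrix with $B^2=\Delta I+W$. Since $\sum_m|\binom{1/2}m|=2$, the rows of $B$ have $\ell_1$ norm at most $2\sqrt\Delta$.

Put $\delta=1/(12D)$. Take unit vectors $u_1,\dots,u_n$ in dimension $\mu(n,\delta)$ with Gram matrix $I+Z$, where all $|Z(i,j)|\le\delta$. The points $x_i=\sum_lB(i,l)u_l$ have Gram matrix $\Delta I+W+BZB$. Every entry of $BZB$ has absolute value at most $4\Delta\delta=\epsilon/3$. The error after applying the similarity function is thus at most $2(e^{\epsilon/3}-1)\le\epsilon$.

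*Left inequality.* Take $\lfloor n/(2\Delta)\rfloor$ disjoint copies of the complete bipartite graph $K_{\Delta,\Delta}$ with unit weights, and add isolated nodes. In any representation, non-adjacent pairs satisfy $|x_i^\top x_j|\le2\epsilon$, and edges satisfy $x_i^\top x_j\ge\log(2-\epsilon)>2/3$.

Call a node *short* if $\|x_i\|^2<\Delta/4$, and put $s=\lceil\Delta/2\rceil$. Suppose that one copy has sets $S,S'$ of $s$ short nodes each, on opposite sides. Then
$$0\le\Big\|\sum_{i\in S}x_i-\sum_{j\in S'}x_j\Big\|^2\le\frac{s\Delta}2+4\epsilon s^2-\frac43s^2\le\Big(1+\frac1{10}-\frac43\Big)s^2<0,$$
a contradiction. So each copy has a side with at least $\Delta-s+1\ge\Delta/2$ nodes that are not short. Together these form an independent set of size at least $(\Delta/2)\lfloor n/(2\Delta)\rfloor\ge n/8$. After normalization, their inner products are at most $2\epsilon/(\Delta/4)=8/D$ in absolute value. This proves (3).

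*Upper bounds.* Let $\delta=1/(12D)$. An orthonormal basis gives $\mu(n,\delta)\le n$. Normalized random sign vectors give $\mu(n,\delta)=O(\delta^{-2}\log n)$, by Hoeffding's inequality and a union bound.

For the third bound, put $s=\lceil\Lambda\rceil$ and choose a prime $p\in[s/\delta,2s/\delta]$. To each polynomial of degree less than $s$ over $\mathbb F_p$, assign the normalized indicator vector of its graph in $\mathbb F_p^2$. There are $p^s\ge(2D)^\Lambda\ge n$ such vectors. Their pairwise inner products lie in $[0,(s-1)/p]\subseteq[0,\delta]$. Hence $\mu(n,\delta)\le p^2=O(D^2\Lambda^2)$.

*Lower bound.* Put $N=\lceil n/8\rceil$ and $\delta=8/D\le1/5$. If $\delta<N^{-1/2}$, the Gram matrix $\Gamma$ of the $N$ vectors satisfies
$$\operatorname{rank}\Gamma\ge\frac{(\operatorname{tr}\Gamma)^2}{\operatorname{tr}(\Gamma^2)}\ge\frac{N^2}{N+N^2\delta^2}\ge\frac N2.$$
Otherwise we use the theorem of Alon (2009): if $N^{-1/2}\le\delta<1/4$, every real $N\times N$ matrix with unit diagonal and off-diagonal entries in $[-\delta,\delta]$ has rank $\Omega\big(\log N/(\delta^2\log(1/\delta))\big)$. Here $N\ge\delta^{-2}\ge25$, so $n\le N^2$ and
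$$\frac{\log N}{\log(1/\delta)}\ge\max\Big\{2,\ \frac{\log n}{2\log(2D)}\Big\}=\Omega(\Lambda).$$
The rank is therefore $\Omega(D^2\Lambda)$. ∎

### A.10 Proof of Theorem 4

(a) Alon, Frankl & Rödl (1985) proved that there is an absolute $c>0$ with the following property: for every $\Delta$, there is a $\Delta\times\Delta$ matrix of signs such that every real matrix with those strict signs has rank at least $c\Delta$. Take the bipartite graph whose edges are the positive entries, and add isolated nodes.

In any representation, $\psi(x_i^\top x_j)$ exceeds $1/2$ on edges and is below $1/2$ on other pairs. By monotonicity, some threshold $\theta$ strictly separates the two finite sets of inner products. Up to a global sign, the matrix $(x_i^\top x_j-\theta)$ indexed by the two sides has the given signs. Its rank is at most $k+1$. Thus $2k\ge k+1\ge c\Delta$.

(b) For the upper bound, apply Theorem 1 with $r=\lceil C\log n/\log R\rceil$. Then $n^{C/r}\le R$, so
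$$\|x_i\|^2\le(2\Delta)^C\log(1/\epsilon)\,R\le R^2,$$
and the dimension is $O(\Delta(1+\log n/\log R))$.

For the lower bound, suppose that dimension $k$ suffices, and consider unweighted graphs. Inner products are at most $\log(4/3)$ on edges and at least $\log4$ on other pairs. The gap between these values is $\log3>1$.

The ball of radius $R$ contains a $1/(4R)$-net of size at most $(1+8R^2)^k\le(3R)^{2k}$. Rounding all points to this net changes each inner product by at most $1/2$. Distinct graphs therefore have distinct rounded representations, and there are at most $(3R)^{2kn}$ graphs.

Now take $2\Delta$ disjoint groups of $s=\lfloor n/(2\Delta)\rfloor\ge n/(4\Delta)$ nodes, with $\Delta$ groups on each side. Put an arbitrary perfect matching between every two groups on opposite sides. This gives $(s!)^{\Delta^2}$ graphs of maximum degree $\Delta$. We have $\log s!\ge s\max\{0,\log(s/e)\}$, and $4e\Delta\le(3R)^2$ because $R\ge2\Delta$. Hence
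$$k\ \ge\ \frac{\Delta\log\big(n/(4e\Delta)\big)}{8\log(3R)}\ \ge\ \frac\Delta8\Big(\frac{\log n}{\log(3R)}-2\Big).$$
Together with $k=\Omega(\Delta)$ from (a), this gives $k=\Omega(\Delta(1+\log n/\log R))$. ∎
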